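# Computing In-Distribution Wasserstein Projections of Arbitrary Black Boxes with Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein stress test moves a population as little as possible until a chosen statistic reaches a target. When the statistic involves a black-box model, moving even one individual is a nonconvex problem in dimension $d$. We show that the curse of dimensionality disappears once a relative entropy penalty keeps the stressed population in distribution. The constraint may be any bounded measurable function, and the data may follow any law with a one-sided Lipschitz score and a denoiser. At each fixed accuracy, the cost of the projection and the response of any model to it are computed with a number of queries independent of $d$. The optimal map is evaluated with $O(d)$ queries. The same method evaluates the Brenier map from a Gaussian to any measure with a square-integrable density ratio, without smoothness, convexity or regularization. Lower bounds show that the factor $d$ is needed, and that the penalty cannot be dropped from the dual problem.

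## 1 Introduction

Laurindo Monteiro and Loubes (2026) audit a model by projecting the data law $Q$, in Wasserstein distance, onto the set $\{P:\int\Phi\,dP=t\}$. Their projection sends an individual $y$ to a minimizer of $\|x-y\|^2-\lambda^\top\Phi(x)$. They solve this problem for constraints of degree at most two and suggest gradient descent otherwise. They also ask that the perturbed data remain plausible, and they point to high dimension as an obstacle.

Many constraints of interest to an auditor, such as an acceptance rate or a fairness gap, involve the model itself. Then $\Phi$ is discontinuous and can only be queried. The minimizer may lie in a tiny set that no search will find. A population concentrated on such sets is, however, far out of distribution. This suggests a question: can the best *in-distribution* stress be found from queries alone?

We show that it can. Under Gaussian noise of variance $r$, a displacement $v$ costs $\|v\|^2/2r$ units of relative entropy in every dimension. Transport therefore becomes a reweighting of the denoiser, which sampling can compute. The noise has length $\sqrt{rd}$ and would swamp the displacement, so we cancel it by regenerating each individual with its own noise. An exact identity then shows that the result is close to the true optimal map.

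**Contributions** First, we give an approximation scheme for the entropy-penalized projection under arbitrary measurable constraints (Theorem 1). Second, we obtain an approximation scheme, linear in the dimension, for unregularized optimal transport to rough targets (Theorem 3). Third, we give nearly matching bounds on the number of queries needed to compete with all plausible perturbations (Theorem 5).

## 2 Related work

**Stress testing and robust optimization.** Bachoc et al. (2023) use entropic projections, and Lafargue et al. (2025) use both entropic and Wasserstein projections to study fairwashing. The pointwise Wasserstein problem is known to be tractable for smooth losses with a large transport penalty (Sinha et al., 2018), and for concave or low-dimensional rewards (Moitra et al., 2026). We assume none of these properties. Entropic smoothings of the dual problem appear in Wang et al. (2021) and Azizian et al. (2023).

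**Algorithmic transport.** The closest work is Beigi et al. (2025), which builds on Etesami et al. (2020). It asks for transport maps of small or optimal cost that run in time polynomial in the dimension. From a product measure it attains the cost of the Knothe–Rosenblatt map, and from a Gaussian it attains Talagrand's bound. These costs can be much larger than the optimum of a given instance. We attain that optimum and approximate the optimal map itself, at the price of a worse dependence on the density bound and the accuracy. Estimating maps from samples alone suffers from the curse of dimensionality (Hütter and Rigollet, 2021).

**Origins of the tools.**

- Schrödinger bridges approximate optimal transport at small noise (Conforti and Tamanini, 2021; Chiarini et al., 2022; Mulcahy and Pal, 2026).
- Our fixed-point equation is an unbalanced Sinkhorn iteration (Chizat et al., 2018). We evaluate it by sparse sampling (Kearns et al., 2002) with unbiased weights (Andrieu and Roberts, 2009).
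- Our coupling is a discrete form of the Föllmer-drift proof of Talagrand's inequality (Lehec, 2013), with covariance bounds used as in Chen and Eldan (2022). Reusing inverted noise is a known image-editing technique (Huberman-Spiegelglas et al., 2024).
- Li and Nochetto (2021) and Ford (2026) show, under other hypotheses, that nearly optimal plans are close to optimal ones. We need a version with no dependence on $d$, and prove it in Lemma 6.

## 3 Methodology

Let $Q$ be a law on $\mathbb R^d$ with a density and a finite second moment. Let $\Phi:\mathbb R^d\to\mathbb R^k$ be Borel, with $\|\Phi\|\le1$. For $\beta>0$, consider

$$
V(t)=\min\Big\{\tfrac12\mathcal W_2^2(P,Q)+\beta\,\mathrm{KL}(P|Q)\ :\ \int\Phi\,dP=t\Big\}.\tag{P}
$$

Setting $\beta=0$ gives the Wasserstein projection, and keeping only the second term gives the entropic one.

If $V(t)<\infty$, the minimizer $P^*$ exists and is unique. Indeed, sublevel sets of the entropy are weakly compact in $L^1(Q)$, the constraint is weakly closed, and the objective is lower semicontinuous and strictly convex. By Brenier's theorem, the optimal coupling of $Q$ and $P^*$ is given by a map $T^*$.

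Let $q_s$ be the density of $Q*\mathcal N(0,sI)$. The *denoiser* is the posterior law

$$Q_{s,z}(dx)\propto e^{-\|x-z\|^2/2s}\,Q(dx),\qquad Q_{0,z}=\delta_z .$$

We use two assumptions, whose constants are known to the algorithm.

**(A)** For some $K\ge0$, $\ \mathrm{Cov}(Q_{s,z})\preceq s(1+Ks)I$ for all $z$ and all $0<s\le1/K$.

**(F)** For some $A,\rho>0$, $\ V(t')\le A$ whenever $\|t'-t\|\le\rho$.

Assumption (A) is the one-sided bound $\nabla^2\log q_s\preceq KI$ on the score. By the Brascamp–Lieb inequality, it holds if $Q=e^{-U}dx$ with $U+K\|x\|^2/4$ convex. Log-concave laws have $K=0$, and multimodal laws are allowed. Assumption (F) says that the target lies strictly inside the attainable range.

A *query* is one evaluation of the black box. Algorithms may also draw from $Q$ and from $Q_{s,z}$ with $s\le1/(4K)$. The latter is the restricted Gaussian oracle of Lee et al. (2021). All our upper bounds on queries also bound the number of draws, and the remaining work is $O(d+k)$ arithmetic operations per query or draw. For Gaussian $Q$ the draws are explicit.

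**Notation.** Throughout, $Y\sim Q$ is the individual to be moved and $\xi$ is an independent standard Gaussian vector. We set $1/0=\infty$, and "poly" denotes a universal polynomial. For bounded $\psi$, $Q^\psi_{s,z}$ is the probability measure proportional to $e^\psi Q_{s,z}$.

## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 Projection theorem

**Theorem 1.** *Assume (A) and (F), and let $\varepsilon,p\in(0,1)$. There is a constant*

$$C\le\exp\big(\mathrm{poly}(k,K,A,1/\rho,\beta,1/\beta,1/\varepsilon)\big),$$

*independent of $d$, and an algorithm that makes at most $C\log(2/p)$ queries to $\Phi$ and returns a number $\hat V$ and a randomized map $Y\mapsto X$. Let $\hat P$ be the law of $X$ under the returned map. With probability at least $1-p$,*

$$|\hat V-V(t)|\le\varepsilon,\qquad \mathrm{KL}(P^*|\hat P)\le\varepsilon,\qquad \Big\|\int\Phi\,d\hat P-t\Big\|\le\varepsilon,$$

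$$\mathbb E\|X-T^*(Y)\|\le\varepsilon,\qquad \tfrac12\mathbb E\|X-Y\|^2+\beta\,\mathrm{KL}(\hat P|Q)\le V(t)+\varepsilon .$$

*In expectation, one sample from $\hat P$ costs at most $C$ queries, and one run of the map costs at most $Cd$ queries.*

The errors are absolute, although a Gaussian individual has norm about $\sqrt d$. Taking $\beta=\varepsilon/\kappa$ gives a guarantee for the unpenalized problem.

**Corollary 2.** *Let $\kappa\ge1$, and assume (A) and (F) with $\beta=\varepsilon/\kappa$. Then the map of Theorem 1 meets the constraint within $\varepsilon$, and*

$$\mathbb E\|X-Y\|^2\le\inf\Big\{\mathcal W_2^2(P,Q):\int\Phi\,dP=t,\ \mathrm{KL}(P|Q)\le\kappa\Big\}+4\varepsilon .$$

In particular, if the Wasserstein projection itself has relative entropy at most $\kappa$, its cost is attained within $4\varepsilon$.

### 4.2 Optimal transport to rough targets

The next result has no regularization term. It assumes Talagrand's inequality:

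**(T)** $\ \mathcal W_2^2(\mu,Q)\le2c\,\mathrm{KL}(\mu|Q)$ for all $\mu$.

The standard Gaussian satisfies (A) with $K=0$ and (T) with $c=1$ (Talagrand, 1996).

**Theorem 3.** *Assume (A) and (T). Let $P=hQ$ be a probability measure, where $h$ is a Borel black box with $\int h^2dQ\le L$. Let $T$ be the Brenier map from $Q$ to $P$. For $\varepsilon,p\in(0,1)$, there is $C\le\exp(\mathrm{poly}(K,c,\log L,1/\varepsilon))$ such that:*

1. *$\mathcal W_2^2(P,Q)$ can be estimated within $\varepsilon$, with probability $1-p$, from $C\log(2/p)$ queries to $h$.*
2. *A randomized map $Y\mapsto X$, making at most $Cd$ queries in expectation, satisfies*

$$\mathbb E\|X-T(Y)\|\le\varepsilon,\qquad \mathbb E\|X-Y\|^2\le\mathcal W_2^2(P,Q)+\varepsilon,\qquad \mathrm{KL}(P\,|\,\mathrm{Law}(X))\le\varepsilon .$$

For example, $P$ may be a Gaussian conditioned on any Borel set of known mass at least $1/L$. The map $T$ may then be discontinuous.

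**Remark 4.** The factor $d$ is necessary. Let $Q=\mathcal N(0,I)$ and $h(x)=e^{\theta^\top x-1/2}$, with $\theta$ uniform on the unit sphere. Then $L=e$, $T(y)=y+\theta$, and each query is a linear measurement of $\theta$.

After $\lfloor d/2\rfloor$ adaptive measurements, the unmeasured component $\theta_\perp$ is conditionally symmetric, and $\mathbb E\|\theta_\perp\|\ge\mathbb E\|\theta_\perp\|^2\ge\frac12$. An algorithm making $N$ queries therefore has mean error at least $\frac12-\mathbb P(N>d/2)$. By Markov's inequality, error $\frac14$ requires $\mathbb EN\ge d/8$.

### 4.3 Practical computations

The algorithm takes a score $g:\mathbb R^d\to[0,B]$ and a noise level $r\le\beta$. For Theorem 1, $g$ is $\lambda^\top\Phi$ plus a constant.

**Weights.** Let $\vartheta=1-r/\beta$ and $\hat w_0=1$. For an integer $m$, define random weights by

$$
\hat w_{i+1}(x)=e^{g(x)/\beta}\bigg(\frac1m\sum_{u=1}^m\Big(\frac1m\sum_{v=1}^m\hat w_i(x_{uv})\Big)^{-1}\bigg)^{-\vartheta}.\tag{1}
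$$

Here $z_u\sim\mathcal N(x,rI)$ and $x_{uv}\sim Q_{r,z_u}$, and all draws and recursive calls use fresh randomness. Stop at a fixed depth, call the result $\hat w$, and set $\psi=\log\mathbb E\hat w$.

We have $1\le\hat w\le e^{B/r}$. Proposing $x\sim Q_{s,z}$ and accepting it with probability $e^{-B/r}\hat w(x)$ thus samples exactly from $Q^\psi_{s,z}$. The expected number of proposals is at most $e^{B/r}$.

**Transport.** For an integer $n$, let $s_j=r(j/n)^2$, $\delta_j=s_j-s_{j-1}$ and $a_j=\delta_j/s_j$.

1. Set $Y_0=Y$. For $j=1,\dots,n$, draw $Y_j\sim\mathcal N(Y_{j-1},\delta_jI)$ and, independently, $\hat Y_j\sim Q_{s_{j-1},Y_{j-1}}$. Record the noise
$$\zeta_j=Y_{j-1}-(1-a_j)Y_j-a_j\hat Y_j .$$
2. Set $X_n=Y_n$. For $j=n,\dots,1$, draw $\hat X_j\sim Q^\psi_{s_j,X_j}$ and set
$$X_{j-1}=(1-a_j)X_j+a_j\hat X_j+\zeta_j .$$
3. Return $X=X_0$.

### 4.4 Dual formulation

The inner problem in the Lagrange dual of (P) is

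$$J_\beta(g)=\sup_P\Big\{\int g\,dP-\tfrac12\mathcal W_2^2(P,Q)-\beta\,\mathrm{KL}(P|Q)\Big\}.$$

If we only wish to match this benchmark in score and displacement, the recursion (1) is unnecessary and the query bound is nearly sharp.

**Theorem 5.** *(a) Assume (A), and let $\beta\le1/(4K)$ and $\tau\in(0,1]$. For every Borel $g:\mathbb R^d\to[0,B]$, the transport procedure with $r=\beta$ and $\psi=g/\beta$ achieves*

$$\mathbb Eg(X)-\tfrac12\mathbb E\|X-Y\|^2\ge J_\beta(g)-7KB\beta-\tau$$

*with at most $\lceil640(1+B)(\beta d+B)/\tau^2\rceil\,e^{B/\beta}$ expected queries.*

*(b) For each $\alpha\in(0,1)$ there is $B_0$ with the following property. Let $B\ge B_0$, $\beta\le1$, $d\ge128B/\alpha^2$ and $Q=\mathcal N(0,I_d)$. Suppose an algorithm achieves $\mathbb Eg(X)-\frac12\mathbb E\|X-Y\|^2\ge J_\beta(g)-1$ for every Borel $g:\mathbb R^d\to\{0,B\}$. Then for some such $g$, its expected number of queries is at least*

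$$\frac{\alpha^2}{1280B}\;d\;e^{(1-\alpha)B/\beta}.$$

Since $J_0\ge J_\beta$ for every $\beta$, no finite query budget solves the unpenalized inner problem for all black boxes.

## 5 Explaining models via plausible projections

The explainability measures of Laurindo Monteiro and Loubes are averages $\int f\,dP^*$, such as the proportion of positive predictions. Let $f$ be any Borel model with values in $[0,1]$. Average it over $\lceil\varepsilon^{-1}\log(2/p)\rceil$ samples from $\hat P$. By the inequalities of Pinsker and Hoeffding, this estimates $\int f\,dP^*$ within $\sqrt{2\varepsilon}$, with probability $1-2p$. Each point of a stress curve therefore costs a number of queries independent of $d$.

For a classifier $f$ and a binary sensitive attribute $G$, take $\Phi=\frac12(fG,\,f(1-G),\,G)$. The target $t$ then fixes the group sizes and the disparate impact. Theorem 1 finds the cheapest plausible fairwashing of $f$ from its predictions alone.

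## 6 Conclusion

**Discussion.** Plausibility is usually imposed to make a stress test meaningful. Our results show that it also makes the test computable in high dimension, with no regularity of the model.

**Limitations.** The constants in Theorems 1 and 3 are exponential in a power of $1/\varepsilon$, so these are complexity results rather than practical methods at high accuracy. We assume an exact denoiser, and raw empirical measures are not covered. For some families of data laws, $K$, $A$ or $c$ will themselves grow with $d$.

**Future work.** We do not know whether a bound polynomial in both $d$ and $1/\varepsilon$ is possible, or how the guarantees degrade with a learned denoiser.

## A Proofs and additional results

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Donsker–Varadhan inequality

$$\int\varphi\,d\mu'\le\mathrm{KL}(\mu'|\mu)+\log\int e^\varphi d\mu .$$

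Throughout, $0<r\le1/(4K)$.

### A.1 The defect of a coupling

For a Borel $\psi:\mathbb R^d\to[0,b]$, define

$$w(z)=\int e^\psi dQ_{r,z},\qquad S\psi(x)=-\log\mathbb E\frac1{w(x+\sqrt r\xi)},\qquad F=\int q_r\log w .$$

Both $S\psi$ and $F$ lie in $[0,b]$.

Draw $Z\sim q_r$ and then $X\sim Q^\psi_{r,Z}$. Their joint law is $e^{\psi(x)}w(z)^{-1}Q(dx)\,\mathcal N(x,rI)(dz)$. Hence the law of $X$, and the law of $Z$ given $X=x$, are

$$P_\psi=e^{\psi-S\psi}Q,\qquad \nu_x(dz)=e^{S\psi(x)}w(z)^{-1}\,\mathcal N(x,rI)(dz).$$

Set $H=\int\psi\,dP_\psi-F$, so that $H\le b$.

Call a random vector $X'$, defined on the same space as $Y$, *admissible* if $\mathbb E\|X'-Y\|^2<\infty$ and its law $P'$ has $\mathrm{KL}(P'|Q)<\infty$. Its *objective* and its *defect* are

$$\mathcal O(X')=\mathbb Eg(X')-\tfrac12\mathbb E\|X'-Y\|^2-\beta\,\mathrm{KL}(P'|Q),$$

$$\Delta(X')=\mathbb E\,\mathrm{KL}\big(\mathcal N(Y,rI)\,\big|\,\nu_{X'}\big)\ge0 .$$

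Note that $J_\beta(g)$ is the supremum of $\mathcal O$.

**Lemma 6.** *Let $X'$ and $X''$ be admissible.*

*(a)* $\ \Delta(X')=\frac1{2r}\mathbb E\|X'-Y\|^2+F-\int S\psi\,dP'$.

*(b)* $\ \mathbb E\|X'-X''\|\le2\sqrt r\,\big(\Delta(X')+\Delta(X'')+2\big)$.

*(c) Let $\tilde g=\beta\psi-(\beta-r)S\psi$. If $\|g-\tilde g\|_\infty\le\eta$, then*

$$\big|\,\mathcal O(X')-\big(rF-r\Delta(X')-\beta\,\mathrm{KL}(P'|P_\psi)\big)\big|\le\eta .$$

*Proof.* The log-likelihood ratio of $\mathcal N(y,rI)$ to $\nu_x$, at the point $y+\sqrt r\xi$, is

$$\ell_{y,x}(\xi)=\log w(y+\sqrt r\xi)-S\psi(x)+\frac{\|x-y\|^2}{2r}-\frac{(x-y)^\top\xi}{\sqrt r}.$$

Since $Y+\sqrt r\xi\sim q_r$, taking expectations gives (a).

For (b), we have $\mathbb E_\xi e^{-\ell}=1$ and $\ell_-\le e^{-\ell-1}$. Therefore $\mathbb E_\xi|\ell|\le\mathbb E_\xi\ell+1$.

The term $\log w$ cancels in $\ell_{y,x'}-\ell_{y,x''}$, which equals a constant plus $(x''-x')^\top\xi/\sqrt r$. By symmetry of $\xi$, the mean absolute value of this difference is at least $\sqrt{2/(\pi r)}\,\|x'-x''\|$. Now average over $(Y,X',X'')$ and use $\sqrt{\pi/2}\le2$.

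For (c), write $\tilde g=rS\psi+\beta\log(dP_\psi/dQ)$. Then

$$\int\tilde g\,dP'-\beta\,\mathrm{KL}(P'|Q)=r\int S\psi\,dP'-\beta\,\mathrm{KL}(P'|P_\psi),$$

and (a) completes the proof. ∎

### A.2 Analysis of the transport procedure

**Lemma 7.** *Assume (A). The output $X$ has law $P_\psi$, and*

$$\big(\mathbb E\|X-Y\|^2\big)^{1/2}\le e^{2Kr}\sqrt{2rH}+8\sqrt{r(d+b)/n}.$$

*In particular, if $b=B/r$, $\tau\le1$ and $n\ge640(1+B)(rd+B)/\tau^2$, then*

$$\tfrac12\mathbb E\|X-Y\|^2\le(1+7Kr)\,rH+\tau.\tag{2}$$

*Proof.* **Step 1: the recorded noise is fresh.** Write $Y_j=Y+\mathcal B_{s_j}$ for a Brownian motion $\mathcal B$, and let $\sigma_j^2=a_js_{j-1}$. Let $\mathcal F_j$ be generated by $(Y_i)_{i\ge j}$ and $(\hat Y_i,\hat X_i)_{i>j}$. Then $X_j$ is $\mathcal F_j$-measurable.

We claim that, given $\mathcal F_j$, the vectors $\hat X_j,\hat Y_j,\zeta_j$ are independent, with laws $Q^\psi_{s_j,X_j}$, $Q_{s_j,Y_j}$ and $\mathcal N(0,\sigma_j^2I)$.

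The vector $\hat X_j$ uses fresh randomness, so only $(\hat Y_j,\zeta_j)$ needs an argument. Given $\mathcal F_j$ and $Y_{j-1}$, both $Y$ and $\hat Y_j$ have law $Q_{s_{j-1},Y_{j-1}}$. We may therefore replace $\hat Y_j$ by $Y$ when computing the conditional law.

After this replacement, $\zeta_j$ becomes $\mathcal B_{s_{j-1}}-(s_{j-1}/s_j)\mathcal B_{s_j}$. This Brownian bridge variable is $\mathcal N(0,\sigma_j^2I)$ and is independent of $(Y,\mathcal F_j)$. Finally, $Y$ has law $Q_{s_j,Y_j}$ given $\mathcal F_j$. The claim follows.

**Step 2: the law of the output.** By Step 1, the backward kernel $\Pi_j(z,\cdot)$ of the chain $(Y_j)$ is the law of $(1-a_j)z+a_jU+\sigma_j\xi$ with $U\sim Q_{s_j,z}$. The chain $(X_j)$ has the kernel $\Pi^\psi_j$ given by the same formula with $U\sim Q^\psi_{s_j,z}$.

Thus $\Pi_j^\psi$ is the backward kernel obtained when $Q$ is replaced by the normalized measure $e^\psi Q$. It follows that $X_0$ has law $Q^\psi_{r,X_n}$ given $X_n$. Since $X_n\sim q_r$, we get $X\sim P_\psi$.

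Let $w_j(z)=\int e^\psi dQ_{s_j,z}$, so that $w_0=e^\psi$ and $w_n=w$. Bayes' rule gives

$$\Pi^\psi_j(z,dz')=\frac{w_{j-1}(z')}{w_j(z)}\,\Pi_j(z,dz').$$

The nonnegative numbers $H_j=\mathbb E\,\mathrm{KL}\big(\Pi^\psi_j(X_j,\cdot)\,|\,\Pi_j(X_j,\cdot)\big)$ therefore telescope:

$$\sum_jH_j=\mathbb E\psi(X_0)-\mathbb E\log w(X_n)=H .$$

**Step 3: two entropy bounds.** Suppose that a law $\mu$ has mean $\bar x$ and that all its linear exponential tilts have covariance at most $vI$. Its log-Laplace transform has Hessian at most $vI$, so

$$\int e^{\theta^\top(x-\bar x)}d\mu\le e^{v\|\theta\|^2/2}.$$

Integrating over $\theta\sim\mathcal N(0,I/2v)$ gives $\int e^{\|x-\bar x\|^2/4v}d\mu\le2^{d/2}$. By Donsker–Varadhan, any law $\mu'$ with mean $\bar x'$ satisfies

$$\|\bar x'-\bar x\|^2\le2v\,\mathrm{KL}(\mu'|\mu),\qquad \int\|x-\bar x\|^2d\mu'\le4v\Big(\mathrm{KL}(\mu'|\mu)+\frac d2\log2\Big).\tag{3}$$

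Let $m_j(z)$ and $m^\psi_j(z)$ be the means of $Q_{s_j,z}$ and $Q^\psi_{s_j,z}$. Define a drift and a fluctuation by

$$v_j=a_j\big(m_j^\psi(X_j)-m_j(X_j)\big),\qquad \Xi_j=\big(\hat X_j-m^\psi_j(X_j)\big)-\big(\hat Y_j-m_j(Y_j)\big).$$

The kernel $\Pi_j(z,dz')$ is proportional to $e^{-\|z'-z\|^2/2\delta_j}\,\mathrm{Law}(Y_{j-1})(dz')$. A linear tilt therefore only changes $z$. By (A), its covariance is at most

$$\big(a_j^2s_j(1+Ks_j)+\sigma_j^2\big)I=\delta_j(1+K\delta_j)I .$$

The drift $v_j$ is the difference between the means of the two kernels. The first bound in (3) gives $\mathbb E\|v_j\|^2\le2(1+Kr)\delta_jH_j$. By Cauchy–Schwarz,

$$\sum_j\|v_j\|_{L^2}\le\sqrt{2(1+Kr)\,rH}.\tag{4}$$

Likewise, a linear tilt of $Q_{s_j,z}$ only changes $z$, so (3) applies to it with $v=2s_j$. Also $\mathrm{KL}(Q^\psi_{s_j,z}|Q_{s_j,z})\le b$. Hence

$$\mathbb E\|\Xi_j\|^2\le8s_j\Big(b+\frac d2\log2\Big)+2s_jd\le8s_j(d+b).$$

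Since $a_j^2s_j=r(2j-1)^2/(nj)^2\le4r/n^2$, we obtain

$$\sum_ja_j^2\,\mathbb E\|\Xi_j\|^2\le32r(d+b)/n.\tag{5}$$

**Step 4: the displacement.** Let $\Psi_j(z)=(1-a_j)z+a_jm_j(z)$. Since $\nabla m_j(z)=\mathrm{Cov}(Q_{s_j,z})/s_j$, this map is $(1+K\delta_j)$-Lipschitz. The noise $\zeta_j$ cancels in

$$X_{j-1}-Y_{j-1}=\Psi_j(X_j)-\Psi_j(Y_j)+v_j+a_j\Xi_j .$$

Moreover $\mathbb E[\Xi_j|\mathcal F_j]=0$. Thus $e_j=\|X_j-Y_j\|_{L^2}$ satisfies $e_n=0$ and

$$e_{j-1}^2\le\big((1+K\delta_j)e_j+\|v_j\|_{L^2}\big)^2+a_j^2\,\mathbb E\|\Xi_j\|^2 .$$

Backward induction gives

$$e_0\le e^{Kr}\bigg(\sum_j\|v_j\|_{L^2}+\Big(\sum_ja_j^2\,\mathbb E\|\Xi_j\|^2\Big)^{1/2}\bigg).$$

The first claim follows from (4), (5) and $Kr\le\frac14$.

For (2), the stated choice of $n$ makes the second term of the first claim at most $\tau/(1+3\sqrt B)$. Square the bound, and use $rH\le B$, $\ e^{4Kr}\le1+7Kr$ and $\sqrt2\,e^{2Kr}\le3$. ∎

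### A.3 Computing the weights

**Lemma 8.** *Let $g:\mathbb R^d\to[0,B]$ with $B\ge1$, and let $r\le\min(1,\beta)$. Set $M=e^{B/r}$. Run (1) with $m=\lceil4\beta^2M^2/r^2\rceil$ to depth $I=\lceil(\beta/r)\log(2B/r)\rceil$. Then $1\le\hat w\le M$, and $\psi=\log\mathbb E\hat w$ satisfies $\|g-\tilde g\|_\infty\le r$.*

*For some $C_1\le\exp(\mathrm{poly}(B,\beta,1/r))$, one call to $\hat w$ costs at most $C_1$ queries. Moreover, $rF$ can be estimated within $r$, with probability $1-p$, from $C_1\log(2/p)$ queries.*

*Proof.* The range $[1,M]$ is preserved by (1), because $e^{B/\beta}M^\vartheta=M$.

Let $U$ be the average of $m$ independent copies of a variable with values in $[u,Mu]$ and mean $\mu$. Then

$$\frac\mu U=1-\frac{U-\mu}\mu+\frac{(U-\mu)^2}{\mu U},$$

so $\mathbb E[\mu/U]\le1+M^2/m$. By Jensen's inequality, for $0\le\gamma\le1$,

$$1\le\mathbb E(\mu/U)^\gamma\le1+M^2/m,\qquad 0\le\mathbb E\log(\mu/U)\le M^2/m.\tag{6}$$

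Let $\psi_i=\log\mathbb E\hat w_i$ and $\Theta\psi=g/\beta+\vartheta S\psi$. Apply (6) to the inner average in (1) with $\gamma=1$, and to the outer average with $\gamma=\vartheta$. The two biases have opposite signs, so

$$\|\psi_{i+1}-\Theta\psi_i\|_\infty\le M^2/m .$$

The operator $S$ is monotone and commutes with the addition of constants. Hence $\Theta$ is $\vartheta$-Lipschitz in the supremum norm. The residuals $\rho_i=\|\Theta\psi_i-\psi_i\|_\infty$ then satisfy $\rho_0\le B/\beta$ and $\rho_{i+1}\le\vartheta\rho_i+2M^2/m$. Consequently,

$$\|g-\tilde g\|_\infty=\beta\rho_I\le Be^{-Ir/\beta}+\frac{2\beta^2M^2}{rm}\le r .$$

The recursion makes at most $m^{2I}$ queries.

To estimate $F$, draw $z\sim q_r$ and take the logarithm of the average of $\hat w$ over $m$ draws from $Q_{r,z}$. This variable lies in $[0,B/r]$. By (6), its bias is at most $M^2/m\le\frac14$. By Hoeffding's inequality, the average of $\lceil2(B/r)^2\log(2/p)\rceil$ copies is within $1$ of $F$ with probability $1-p$. ∎

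We now combine the three lemmas.

**Proposition 9.** *Assume (A). Take $g$, $r$ and $\psi$ as in Lemma 8, and let $X$ be the output of the transport procedure with $n=\lceil640(1+B)(rd+B)/r^2\rceil$. Set*

$$\Gamma=4+B/\beta+7K\,rH\le4+B/\beta+7KB .$$

*(a) We have $\mathrm{KL}(P_\psi|Q)\le B/\beta+1$, and*

$$rF-\Gamma r\le\mathcal O(X)\le J_\beta(g)\le rF+r .$$

*(b) If an admissible $X'$ has $\mathcal O(X')\ge rF-ur$, then*

$$\mathrm{KL}(P'|P_\psi)\le(u+1)r/\beta,\qquad \mathbb E\|X-X'\|\le2\sqrt r\,(\Gamma+u+1).$$

*(c) For some $C_2\le\exp(\mathrm{poly}(B,\beta,1/r))$, computing $X$ costs at most $C_2d$ expected queries, and sampling $P_\psi$ costs at most $C_2$.*

*Proof.* We have $\beta\log(dP_\psi/dQ)=\tilde g-rS\psi\le B+r$, which gives the entropy bound. By Lemma 6(a), the definition of $H$, and (2) with $\tau=r$,

$$\Delta(X)=\frac{\mathbb E\|X-Y\|^2}{2r}-H+\mathrm{KL}(P_\psi|Q)\le\Gamma-2 .$$

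Lemma 6(c) with $\eta=r$ now gives (a).

Under the hypothesis of (b), Lemma 6(c) also gives $r\Delta(X')+\beta\,\mathrm{KL}(P'|P_\psi)\le(u+1)r$. Lemma 6(b) then proves (b).

For (c), a draw from $Q^\psi_{s,z}$ costs at most $MC_1$ expected queries. The transport procedure uses $n$ such draws, and sampling $P_\psi$ uses one. ∎

### A.4 Proof of Theorem 1 and Corollary 2

The function $V$ is convex and nonnegative. By (F), it has a subgradient $\lambda^*$ at $t$ with $\|\lambda^*\|\le A/\rho$. Let $\Lambda=1+A/\rho$ and $B=4\Lambda$. Since $\|t\|\le1$, the scores

$$g_\lambda=\lambda^\top(\Phi-t)+2\Lambda,\qquad\|\lambda\|\le\Lambda,$$

take values in $[0,B]$.

For every $\lambda$, the vector $T^*(Y)$ has objective $J^*:=2\Lambda-V(t)$. The subgradient inequality gives $J_\beta(g_{\lambda^*})=J^*$. Also, $\lambda\mapsto J_\beta(g_\lambda)$ is $2$-Lipschitz.

Fix $r\le\min(1,\beta,1/(4K))$ and let $\Gamma_0=4+B/\beta+7KB$. Take an $r$-net of the ball of radius $\Lambda$, with at most $(3\Lambda/r)^k$ points. For each $\lambda$ in the net, let $G_\lambda$ be the value of $rF$ associated with $g_\lambda$. By Lemma 8 and a union bound, we obtain estimates $\hat G_\lambda$ that are all within $r$ of $G_\lambda$, with probability $1-p$.

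Let $\hat\lambda$ minimize $\hat G_\lambda$. Return $\hat V=2\Lambda-\hat G_{\hat\lambda}$ and the map of Proposition 9 for $g_{\hat\lambda}$.

Apply Proposition 9(a) at $\hat\lambda$ and at a net point within $r$ of $\lambda^*$. It gives

$$J^*-r\le G_{\hat\lambda}\le J^*+(\Gamma_0+4)r\le J^*+2\Gamma_0r .$$

Thus $|\hat V-V(t)|\le3\Gamma_0r$. Proposition 9(b), applied to $X'=T^*(Y)$ with $u=2\Gamma_0$, gives

$$\mathrm{KL}(P^*|\hat P)\le3\Gamma_0r/\beta,\qquad \mathbb E\|X-T^*(Y)\|\le8\Gamma_0\sqrt r .$$

By Pinsker's inequality, $\|\int\Phi\,d\hat P-t\|\le\sqrt{6\Gamma_0r/\beta}$. Finally, $\mathcal O(X)\ge J^*-2\Gamma_0r$, so

$$\tfrac12\mathbb E\|X-Y\|^2+\beta\,\mathrm{KL}(\hat P|Q)\le V(t)+2\Gamma_0r+\Lambda\sqrt{6\Gamma_0r/\beta}.$$

All errors are at most $\varepsilon$ for some $r$ with $1/r\le\mathrm{poly}(K,\Lambda,1/\beta,1/\varepsilon)$. The query bounds follow from Lemma 8 and Proposition 9(c).

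For Corollary 2, every $P$ in the infimum satisfies $V(t)\le\frac12\mathcal W_2^2(P,Q)+\varepsilon$. Combine this with the last inequality of Theorem 1. ∎

### A.5 Proof of Theorem 3

Write $W=\mathcal W_2(P,Q)$ and $a=1+2c(\log L+3)$. By (T) and Jensen's inequality, $\frac12W^2\le c\log L\le a$.

**Step 1: changing the target slightly.** We claim that if $\mathrm{TV}(P,P')=\delta>0$, then

$$\tfrac12W^2\le\tfrac12\mathcal W_2^2(P',Q)+a\sqrt\delta.\tag{7}$$

Take an optimal plan from $Q$ to $P'$, and keep a part of it whose second marginal is $P\wedge P'$. The unused source is $\delta\mu_0$ and the unserved part of $P$ is $\delta\mu_1$, for probability measures $\mu_0\le Q/\delta$ and $\mu_1\le hQ/\delta$.

Their entropies relative to $Q$ are at most $\log(1/\delta)$ and $\log(L/\delta^2)$. By (T) and the triangle inequality, completing the plan costs at most

$$\delta\,\mathcal W_2^2(\mu_0,\mu_1)\le4c\,\delta\log(L/\delta^3)\le2a\sqrt\delta .$$

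This proves (7).

**Step 2: the score.** For $r\le\min(1,1/(4K))$, set

$$\beta=a^4/r^3,\qquad\omega=r/\beta,\qquad R=(1+L)/\omega,\qquad h_R=\min(\max(h,1/R),R).$$

Let $g=\beta\log(Rh_R)$. It takes values in $[0,B]$ with $B=2\beta\log R\ge1$.

Since $(h-R)_+\le h^2/R$, we have $\int|h-h_R|\,dQ\le\omega$. The probability measure $P_R\propto h_RQ$ therefore satisfies $\mathrm{TV}(P,P_R)\le\omega$. Define

$$D(P')=\int\log\frac{dP'/dQ}{h_R}\,dP'\ \ge\ \mathrm{KL}(P'|P_R)-\omega .$$

For every admissible $X'$,

$$\mathcal O(X')=\beta\log R-\tfrac12\mathbb E\|X'-Y\|^2-\beta D(P').\tag{8}$$

Let $J^*=\beta\log R-\frac12W^2$. Since $D(P)\le\int h\log_+(h/R)\,dQ\le L/R\le\omega$, we get

$$\mathcal O(T(Y))\ge J^*-r .$$

Conversely, let $x=\mathrm{KL}(P'|P_R)$. Then $\mathrm{TV}(P,P')\le\omega+\sqrt x$, so (7) and (8) give

$$\mathcal O(X')\le J^*+r+a\sqrt\omega+ax^{1/4}-\beta x\le J^*+3r .$$

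Here $a\sqrt\omega\le r$. Also, $ax^{1/4}\le r$ if $x\le(r/a)^4$, while $ax^{1/4}\le\beta x$ otherwise.

Proposition 9(a) now yields

$$J^*-2r\le rF\le J^*+(\Gamma+3)r.\tag{9}$$

**Step 3: bounding $\Gamma$.** Although $B$ is large, $rH$ is not. From $r\psi=\tilde g-(\beta-r)\log(dP_\psi/dQ)$, we obtain

$$rH\le\beta\log R-\beta D(P_\psi)+r\,\mathrm{KL}(P_\psi|Q)+r-rF .$$

Using $-\beta D(P_\psi)\le r$, Proposition 9(a) and (9),

$$rH\le\tfrac12W^2+r(2\log R+5)\le a+2\log R+5 .$$

Since $B/\beta=2\log R$, it follows that $\Gamma\le\mathrm{poly}(K,c,\log L)\,\log(e/r)$.

**Step 4: conclusion.** Let $\hat G$ be the estimate of $rF$ from Lemma 8. By (9), $2(\beta\log R-\hat G)$ is within $4\Gamma r$ of $W^2$ with probability $1-p$.

Next, $\mathcal O(T(Y))\ge rF-2\Gamma r$. Proposition 9(b) gives

$$\mathrm{KL}(P|P_\psi)\le3\Gamma r,\qquad\mathbb E\|X-T(Y)\|\le8\Gamma\sqrt r .$$

Finally, (8), (9) and $\mathcal O(X)\ge rF-\Gamma r$ give $\mathbb E\|X-Y\|^2\le W^2+4\Gamma r$.

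All errors are at most $\varepsilon$ for some $r$ with $1/r\le\mathrm{poly}(K,c,\log L,1/\varepsilon)$. Then $\beta$ and $B$ are polynomial in the same parameters, and the query bounds follow. ∎

### A.6 Proof of Theorem 5

**(a)** With $r=\beta$ and $\psi=g/\beta$, we have $\tilde g=g$. Lemma 6(c) with $\eta=0$ gives

$$J_\beta(g)\le\beta F=\mathbb Eg(X)-\beta H .$$

Combine this with (2) and $\beta H\le B$. Each of the $n$ rejection steps uses at most $e^{B/\beta}$ expected queries.

**(b) The hard instance.** Choose $z_0\ge4$ with $\mathbb P(\xi_1\ge z_0/2)\le\alpha/4$. Set

$$\kappa=-\log\mathbb P(\xi_1\ge z_0),\qquad B_0=(6\kappa+4)/\alpha,\qquad m=\lfloor e^{(1-\alpha)B/\beta}\rfloor .$$

Partition $\mathbb R^d$ into cubes of diameter $1$, and cut each cube into $m$ Borel pieces of equal Gaussian mass. In each cube, independently, *mark* one piece uniformly at random.

Let $\theta$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Call a cube *active* if it meets $\{x:\theta^\top x\ge z_0\}$. Set $g=B$ on the marked pieces of active cubes, and $g=0$ elsewhere.

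**The benchmark is large.** Let $P$ be $Q$ conditioned on $\{g=B\}$. Then $\mathrm{KL}(P|Q)\le\kappa+\log m$. The law $P$ gives each cube the same mass as $Q$ conditioned on the active cubes. By (T), $\mathcal W_2(P,Q)\le1+\sqrt{2\kappa}$. Hence

$$J_\beta(g)-1\ge\alpha B-3\kappa-2\ge\alpha B/2 .$$

A successful algorithm therefore has $\mathbb P(g(X)=B)\ge\alpha/2$ and $\mathbb E\|X-Y\|^2\le2B$.

**Success requires information about $\theta$.** With probability at least $\alpha/4$, both $\theta^\top X\ge z_0-1$ and $\theta^\top Y<z_0/2$. On this event $\theta^\top(X-Y)\ge1$.

Let $v=(X-Y)/\|X-Y\|$, with $v=0$ if $X=Y$. By Cauchy–Schwarz,

$$\mathbb E(\theta^\top v)^2\ge\frac{\alpha^2}{32B}.$$

For a fixed vector $u$ with $\|u\|\le1$, the variable $\sqrt d\,\theta^\top u$ is $1$-sub-Gaussian, so $\mathbb Ee^{d(\theta^\top u)^2/4}\le\sqrt2$. Donsker–Varadhan then bounds the mutual information from below:

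$$\frac{d\alpha^2}{128B}\le I(\theta;v)+\tfrac12\log2.\tag{10}$$

**Queries give little information.** Let $N$ be the number of queries; we may assume $\mathbb EN<\infty$. Say that a cube is *found* when a query hits its marked piece, and let $N_1$ be the number of cubes found.

Condition on $Y$, the marks and the internal randomness, which are jointly independent of $\theta$. The run is then determined by the activity bits of the found cubes, in order of discovery. These bit strings form a prefix-free set, so

$$I(\theta;v)\le\mathbb EN_1\,\log2 .$$

To bound $N_1$, condition instead on $\theta$ and on which earlier queries hit marked pieces. Consider a cube that is not yet found and in which at most $m/2$ pieces have been tried. A query finds it with probability at most $2/m$. At most $2N/m$ cubes ever have more than $m/2$ pieces tried. Therefore $\mathbb EN_1\le4\,\mathbb EN/m$.

The left side of (10) is at least $1$. It follows that

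$$\mathbb EN\ge\frac m5\cdot\frac{d\alpha^2}{128B}\ge\frac{\alpha^2}{1280B}\,d\,e^{(1-\alpha)B/\beta}.$$

This holds on average over $g$, and hence for some $g$. ∎
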